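# Minimax conditional coverage of prediction balls in nonparametric functional autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how close the conditional coverage of a functional prediction ball can come to its nominal level. The model is a first-order nonparametric functional autoregression with Gaussian innovations whose eigenvalues are of order $j^{-a}$, $a>1$. The operator is Lipschitz and takes values in a Cameron–Martin ball. Consider a norm with nonincreasing weights $\sigma_j$ on the innovation eigenbasis, and radii below a large fixed bound. The minimax coverage error from $n$ curves then has exact order $(\log n)^{-a-1}(\sum_{j\le\log n}\sigma_j^4)^{1/2}$, and this order is attained without knowing the innovation covariance. If the radius is the true innovation quantile, the best order in probability is $(\log n)^{-a-1}\sum_{j\le\log n}\sigma_j^2$, which is that of the squared estimation error. No convex region of bounded width along the first eigenfunction improves on $(\log n)^{-a-1}$. For the Hilbert norm, allowing for estimation error in the radius therefore gains exactly a factor of order $\sqrt{\log n}$, and changing to the best convex shape gains one more.

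**MSC 2020 subject classifications:** 62G15, 62R10, 62C20, 62M20.

**Keywords and phrases:** Functional time series, nonparametric autoregression, prediction region, conditional coverage, minimax lower bound.

## 1. Introduction

A forecast of tomorrow's curve is most useful when it comes with a region that contains the curve with a stated probability, given the curves already seen. This paper studies how accurately that probability can be controlled in the nonparametric FAR(1) model

$$\mathcal X_{t+1}=\Psi(\mathcal X_t)+\mathcal E_{t+1}.\tag{1.1}$$

The linear version of (1.1) is treated in Bosq (2000) [7], and Aue et al. (2015) [3] gave prediction bands for it. For nonlinear $\Psi$, Zhu and Politis (2017) [22] centred a ball at a kernel forecast and chose its radius by the bootstrap, following Pan and Politis (2016) [19]. The norm is left to the user. Their Corollary 7.1 states that the conditional coverage converges to the nominal level. Their Remark 7.2 argues that convergence is too weak a criterion, because a good region should also reflect the error made in estimating $\Psi$. This raises three questions. How fast can the coverage converge? How much can be gained by allowing for estimation error? Does the norm matter?

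Later work on functional data includes the autoregression bootstrap of Krebs and Franke (2018) [13], the bands of Paparoditis and Shang (2023) [20], and the conditional distribution estimates of Hörmann et al. (2021) [11]. These papers establish consistency. Mas and Roche (2026) [17] studied minimax point prediction in the linear model. Outside the functional setting, Beran (1990) [5] analysed conditional coverage in parametric models. Lei and Wasserman (2014) [15] and Barber et al. (2021) [4] showed that nontrivial distribution-free conditional coverage is impossible. Minimax bounds for conformal calibration were recently obtained by Ohn (2026) [18] and He and Yang (2026) [10]. We know of no minimax rate for conditional coverage in the nonparametric model (1.1).

The closest work technically is Liu (2026) [16]. For regression on independent curves with a known product law and eigenvalues of order $j^{-a}$, it proves that a Lipschitz map with $q$ output coordinates has minimax squared error $(\log n)^{-a-1}\min(q,\log n)$. The coverage of a ball is an even function of the error in its centre. One might therefore expect the best coverage error to equal this squared error, which is $(\log n)^{-a}$ for functional responses.

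We show that the true order is smaller. Under the Gaussian and regularity assumptions of Section 3, Hilbert-norm balls of bounded radius have minimax coverage error $(\log n)^{-a-1/2}$. Informally, the part of $\Psi(\mathcal X_n)$ that cannot be learned behaves like a Gaussian vector with about $\log n$ coordinates, each of variance $(\log n)^{-a-1}$. The loss of coverage is nearly a quadratic form in this vector. Its mean is a trace, and a suitable radius removes it. Its standard deviation is a Hilbert–Schmidt norm, and no bounded radius removes that. The lower bound holds for every centre, including the kernel forecast of [22]. The matching procedure needs to know neither the innovation covariance nor the stationary law.

Two tools are taken from earlier work. Weighted Hermite truncation of Lipschitz maps is due to Adcock et al. (2024) [1] and is also used in [16]. Making a Gaussian random map globally Lipschitz by a distance cutoff appears in [16, Lemma 4]. The new ingredients are an anti-concentration bound for coverage that is uniform in the centre, its transfer to the autoregression, and a two-stage construction. In that construction, forcing the centre to be Lipschitz gives the ideal radius a small gradient, so the radius can be learned unusually fast.

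Section 2 defines the coverage error and Section 3 lists the assumptions. Lower bounds are stated in Section 4. Section 5 gives the procedure that attains them. The Appendix (Section 6) contains the proofs.

## 2. The FAR(1) model and its prediction regions

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. We observe $\mathcal X_1,\dots,\mathcal X_n$ from a stationary solution of (1.1). Each innovation has law $\gamma$ and is independent of the past. Fix a nominal level $1-\beta\in(0,1)$.

A prediction region $\hat C$ is a Borel set that depends measurably on the sample and on an independent auxiliary variable $U$, such as a set of bootstrap draws. Its conditional coverage error is

$$\Delta_n(\hat C)=\big|P(\mathcal X_{n+1}\in\hat C\mid\mathcal X_1,\dots,\mathcal X_n,U)-(1-\beta)\big|=\big|\gamma(\hat C-\Psi(\mathcal X_n))-(1-\beta)\big|.$$

The user chooses a norm or seminorm $\|S\cdot\|$, where $S$ is a bounded operator. We write

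$$\mathbb B(m,q)=\{\chi\in\mathbb H:\|S(\chi-m)\|\le q\}.$$

A *prediction ball* is a region $\mathbb B(\hat m,\hat q)$ with arbitrary data-dependent centre and radius. Algorithms 7.1 and 7.2 of [22] produce prediction balls, whatever kernel, semi-metric and bandwidths are used. The *oracle radius* $q_0$ is the $(1-\beta)$-quantile of $\|S\mathcal E_1\|$.

## 3. Assumptions and notations

Fix $a>1$ and positive constants $c_0\le C_0$, $L$ and $B$.

**(A1)** $\gamma=N(0,\Gamma)$. There is an orthonormal basis $(e_j)$ with $\Gamma e_j=\lambda_je_j$ and $Se_j=\sigma_je_j$, where $1=\sigma_1\ge\sigma_2\ge\dots\ge0$.

**(A2)** $c_0j^{-a}\le\lambda_j\le C_0j^{-a}$ for all $j$.

**(A3)** $\|\Psi(\chi)-\Psi(\chi')\|\le L\|\chi-\chi'\|$ for all $\chi,\chi'$.

**(A4)** $|\Psi(\chi)|_\Gamma\le B$ for all $\chi$, where $|m|_\Gamma^2=\sum_j\langle m,e_j\rangle^2/\lambda_j$.

Let $\mathcal F$ be the class of operators satisfying (A3)–(A4). The choice $S=I$ gives the Hilbert norm and puts no restriction on the eigenbasis of $\Gamma$. The choice $\sigma_2=0$ gives slabs that constrain only the first component.

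**Remark 3.1.** Condition (A4) supplies the strong mixing assumed in [22]. By the Cameron–Martin formula, any two transition laws are within total variation distance $\varrho=2\Phi(B)-1<1$, where $\Phi$ is the standard normal distribution function. Hence there is a unique stationary law $\pi$, and the $t$-step transition laws are within $\varrho^t$ of it. Suzuki and Terada (2026) [21] derive mixing from a related range condition.

Put $d=\lceil\log n\rceil$ and

$$r_n=d^{-a-1}\Big(\sum_{j\le d}\sigma_j^4\Big)^{1/2},\qquad \bar r_n=d^{-a-1}\sum_{j\le d}\sigma_j^2 .$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $a,c_0,C_0,L,B,\beta,(\sigma_j)$, and on $R$ where it appears. All statements are for sufficiently large $n$.

## 4. Lower bounds

The procedures in this section may use $\Gamma$. The bounds therefore also hold when the innovation law is unknown. Since $L$ is arbitrary, they hold for contractions.

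### 4.1. Prediction balls

**Theorem 4.1.** *Assume (A1)–(A2) and fix $R>0$. For every prediction ball $\hat C=\mathbb B(\hat m,\hat q)$ there is $\Psi\in\mathcal F$ such that*

$$P\big(\Delta_n(\hat C)\ge c\,r_n\ \text{ or }\ \hat q>R\big)\ge c.$$

A larger bound holds if the radius makes no allowance for estimation error.

**Theorem 4.2.** *Assume (A1)–(A2). For every prediction ball $\hat C=\mathbb B(\hat m,\hat q)$ with $\hat q\le q_0$ there is $\Psi\in\mathcal F$ such that*

$$P\big(\|S(\hat m-\Psi(\mathcal X_n))\|^2\ge c\,\bar r_n\ \text{ and }\ \Delta_n(\hat C)\ge c\,\bar r_n\big)\ge c.$$

**Remark 4.1.** The alternative $\hat q>R$ cannot be dropped. Take $S=I$ and draw $J$ uniformly from $\{1,\dots,n\}$. By (A4), the half-space $\{\chi:\langle\chi,e_J\rangle\le\Phi^{-1}(1-\beta)\sqrt{\lambda_J}\}$ has $E\Delta_n\le B/\sqrt n$. Tangent balls of very large radius have almost the same coverage. Such regions use no data and are useless for forecasting.

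### 4.2. Convex regions

The *width* of a set $D$ is $\sup_{\chi,\chi'\in D}\langle\chi-\chi',e_1\rangle$.

**Theorem 4.3.** *Assume (A1)–(A2) and fix $R>0$. For every convex prediction region $\hat C$ there is $\Psi\in\mathcal F$ such that*

$$P\big(\Delta_n(\hat C)\ge c\,d^{-a-1}\ \text{ or }\ \hat C\text{ has width greater than }2R\big)\ge c.$$

When $\mathbb H=L^2[0,1]$ and $e_1$ is a bounded function, this covers the $L^1$ and $L^\infty$ balls of bounded radius considered in [22].

## 5. A prediction ball with optimal coverage

### 5.1. Construction

The procedure uses $S,\beta,a,C_0,L,B$, but not $\Gamma$. Put

$$B_1=B\sqrt{C_0},\qquad R_0=2B_1+\Big(\beta^{-1}C_0\sum_jj^{-a}\Big)^{1/2},$$

$$N=\lfloor\sqrt n/5\rfloor,\qquad k=\lceil\log^3d\rceil,\qquad M=\lceil e^k\rceil,\qquad\kappa=\exp(-\log^2d).$$

Let $C_a=-\int_0^\infty\log(1-e^{-x^a})\,dx$ and $\theta_1=1/(5+5C_a)$, and define

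$$\Lambda=\Big\{\alpha\in\mathbb N_0^M:\sum_j\alpha_jj^a\le(\theta_1d)^{a+1}\Big\}.$$

Take the pairs $(\mathcal X_t,\mathcal X_{t+1})$ with $t=i\lfloor\sqrt n\rfloor$, $1\le i\le4N$, and divide them into four groups of size $N$. A generic pair is written $(\mathcal X,\mathcal X^+)$.

**Algorithm 5.1.**

1. Let $\hat\Sigma$ be the average of $\mathcal X\otimes\mathcal X$ over group 1, with leading eigenpairs $(\nu_j,f_j)_{j\le M}$. Let $\Pi$ be the projection on the span of the $f_j$, and let $\hat\gamma=N(0,\sum_{j\le M}\nu_jf_j\otimes f_j)$. Let $H_\alpha$ be the orthonormal Hermite products in the variables $\nu_j^{-1/2}\langle\chi,f_j\rangle$. (If $\nu_M=0$, return $\mathbb B(0,R_0)$.)

2. Put $\hat p=\sum_{|\alpha|\le k}\bar H_\alpha H_\alpha$, where $\bar H_\alpha$ is the average of $H_\alpha(\mathcal X)$ over group 2. Define the weight $\omega=1/\max(\hat p,\kappa)$.

3. For $K>0$, let $\mathcal V_K$ consist of the functions $\sum_{\alpha\in\Lambda}c_\alpha H_\alpha$ truncated to $[-K,K]$, with coefficients in $n^{-1}\mathbb Z\cap[-K,K]$. The *$b$-quantile fit with range $K$* of a response $Y$ is a minimizer over $v\in\mathcal V_K$ of the group sum of $\omega(\mathcal X)\rho_b(Y-v(\mathcal X))$. Here $\rho_b(y)=y(b-\mathbb 1\{y<0\})$ is the loss of Koenker and Bassett (1978) [12].

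4. Let $y_1,\dots,y_d$ be leading orthonormal eigenvectors of $S^2\hat\Sigma S^2$. On group 3, let $\hat u_j$ be the $\frac12$-quantile fit with range $B_1$ of $\langle S^2\mathcal X^+,y_j\rangle+\zeta$, where the $\zeta$'s are independent auxiliary $N(0,1)$ variables. Put $\check\Psi=\sum_{j\le d}\hat u_jy_j$.

5. Among the $L$-Lipschitz maps $\mathbb H\to\mathbb H$ bounded by $B_1$, choose $\tilde\Psi$ to minimize $\|S^2\tilde\Psi-\check\Psi\|_{L^2(\hat\gamma)}$ to within $1/n$.

6. On group 4, let $\hat u$ be the $(1-\beta)$-quantile fit with range $R_0^2$ of $\|S(\mathcal X^+-\tilde\Psi(\mathcal X))\|^2$. Return
$$\hat C=\mathbb B\Big(\tilde\Psi(\mathcal X_n),\sqrt{\max(\hat u(\mathcal X_n),0)}\Big).$$

The maps in Step 5 form a separable set under pointwise convergence. The choice can therefore be made measurably from a fixed countable subset.

### 5.2. Coverage accuracy

**Theorem 5.1.** *The ball of Algorithm 5.1 has radius at most $R_0$. Uniformly over all $(\Gamma,\Psi)$ satisfying (A1)–(A4),*

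$$E\,\Delta_n(\hat C)\le C\,r_n .$$

**Theorem 5.2.** *Replace $S^2$ by $S$ in Steps 4–5, and let $\hat m=\tilde\Psi(\mathcal X_n)$. Uniformly under (A1)–(A4),*

$$E\|S(\hat m-\Psi(\mathcal X_n))\|\le C\,\bar r_n^{1/2},\qquad\Delta_n(\mathbb B(\hat m,q_0))=O_P(\bar r_n).$$

Theorems 4.1 and 5.1 together give the minimax rate.

**Corollary 5.1.** *Assume (A1)–(A2) and fix $R\ge R_0$. Then*

$$\inf_{\hat m,\ \hat q\le R}\ \sup_{\Psi\in\mathcal F}E\,\Delta_n(\mathbb B(\hat m,\hat q))\asymp(\log n)^{-a-1}\Big(\sum_{j\le\log n}\sigma_j^4\Big)^{1/2}.$$

*The order is unchanged if $\Gamma$ is unknown and the supremum also runs over all $\Gamma$ satisfying (A1)–(A2).*

The simulations in [22] use Brownian bridge innovations, for which $a=2$. In that case (A4) says that each curve $\Psi(\chi)$ vanishes at both endpoints and has a derivative of $L^2$ norm at most $B$. Our results give the following exact orders.

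| Region | Minimax coverage error |
|---|---|
| $L^2$ ball with the oracle radius (in probability) | $(\log n)^{-2}$ |
| $L^2$ ball with the best radius below $R$ | $(\log n)^{-5/2}$ |
| Ball with $\sigma_j=j^{-1/4}$ and the best radius below $R$ | $(\log n)^{-3}(\log\log n)^{1/2}$ |
| Best slab along $e_1$, or best convex region, of width at most $2R$ | $(\log n)^{-3}$ |

**Remark 5.1.** The ratio $\bar r_n/r_n$ measures what can be gained by allowing for estimation error. It equals $\sqrt d$ for the Hilbert norm, and it is bounded when $\sum_j\sigma_j^2<\infty$. The gain is obtained with a radius that varies with $\mathcal X_n$, although the model is homoscedastic.

**Remark 5.2.** Algorithm 5.1 is designed to prove that the lower bound is sharp, and we make no claim for it at practical sample sizes. We do not determine the exact rate of the bootstrap algorithms in [22], nor the exact minimax rates for the $L^1$ and $L^\infty$ norms.

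## 6. Appendix: Proofs

Standard Gaussian inequalities are stated where they are used; see Bogachev (1998) [6] and Ledoux and Talagrand (1991) [14]. Write $\varphi=\Phi'$ and $\epsilon=\min(\beta,1-\beta)/4$. For $v\in\mathbb H$ put

$$T_v=\|S(\mathcal E_1+v)\|^2,\qquad G(v,t)=P(T_v\le t),\qquad w_j=\sigma_j^2\langle v,e_j\rangle^2 ,$$

and let $\tau(v)$ be the $(1-\beta)$-quantile of $T_v$. The conditional coverage of $\mathbb B(m,q)$ is $G(\Psi(\mathcal X_n)-m,q^2)$.

### 6.1. The coverage function of a ball

**Lemma 6.1.** *The function $G$ depends on $v$ only through $(w_j)$, and is nonincreasing in each $w_j$. Moreover:*

*(a) $G(v,t+h)-G(v,t)\le C\sqrt h$ for $h\ge0$, and $|G(v,t)-G(v',t)|\le C\sum_j|w_j-w_j'|$.*

*(b) If $\sigma_j>0$, $t\le R^2$ and $\epsilon\le G(v,t)\le1-\epsilon$, then $-C\le\partial G/\partial w_j\le-c$.*

*(c) If $\tau(v)\le R^2$ and $|t|\le R^2$, then*
$$c|t-\tau(v)|\le|G(v,t)-(1-\beta)|\le C|t-\tau(v)|.$$

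*The constants do not depend on $v$ or $j$.*

*Proof.* Let $\mu_j=\sigma_j^2\lambda_j\le C_0$. For $x>0$,

$$Ee^{-xT_v}=\prod_j(1+2x\mu_j)^{-1/2}\exp\Big(-\frac{xw_j}{1+2x\mu_j}\Big).$$

The Laplace transform of $G(v,\cdot)$ is this expression divided by $x$. Its derivative in $w_j$ is $-(1+2x\mu_j)^{-1}Ee^{-xT_v}$. Up to sign, this is the transform of the density $h_j$ of $T_v+\mu_jQ$, where $Q$ is an independent chi-square variable with two degrees of freedom. Since $T_v$ has no atoms,

$$h_j(t)=(2\mu_j)^{-1}E\big[e^{-(t-T_v)/(2\mu_j)}\mathbb 1\{T_v\le t\}\big]$$

is continuous in $(w_j,t)$. Integrating in $w_j$ and inverting the transform gives the weighted form of a classical noncentral chi-square identity:

$$\partial G(v,t)/\partial w_j=-h_j(t).\tag{6.1}$$

Suppose $\sigma_2>0$. An annulus $\{t<\mu_1z_1^2+\mu_2z_2^2\le t+h\}$ has area at most $\pi h/\sqrt{\mu_1\mu_2}$. Conditioning on the other coordinates shows that the density of $T_v$, and hence every $h_j$, is at most $(2\sqrt{\mu_1\mu_2})^{-1}$. If $\sigma_2=0$, the density of $T_v$ is at most $Ct^{-1/2}$, and $h_1\le(2\mu_1)^{-1}$.

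These bounds give the first inequality in (a), and with it the continuity of $G$ in $v$. The second follows from (6.1) by changing one coordinate at a time. They also show that $G(v,t)\ge\epsilon$ forces $t\ge c$, so the density of $T_v$ is at most $C$ at such $t$.

For lower bounds, let $V$ be either $\sqrt{T_v}$ or $\sqrt{T_v+\mu_jQ}$. This is a $\sqrt{C_0}$-Lipschitz function of a standard Gaussian sequence. Gaussian isoperimetry gives

$$P(V\le q+h)\ge\Phi\big(\Phi^{-1}(P(V\le q))+h/\sqrt{C_0}\big).$$

So the density of $V^2$ at $t\le R^2$ is at least $\varphi(\Phi^{-1}(P(V^2\le t)))/(2R\sqrt{C_0})$. Let $\epsilon\le G(v,t)\le1-\epsilon$, and use (a) to choose a constant $h_0>0$ with $G(v,t-h_0)\ge\epsilon/2$. Then

$$\tfrac\epsilon2P(C_0Q\le h_0)\le P(V^2\le t)\le1-\epsilon .$$

Thus $h_j(t)\ge c$, which proves (b). Likewise the density of $T_v$ lies in $[c,C]$ at almost every such $t$.

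This proves (c) when $G(v,t)\in[\epsilon,1-\epsilon]$. Otherwise $|G(v,t)-(1-\beta)|\in[3\epsilon,1]$. The density bound then gives $|t-\tau(v)|\ge3\epsilon/C$, while $|t-\tau(v)|\le2R^2$. So (c) holds in that case too. □

### 6.2. Reduction to a Gaussian shift

Let $\xi=\sum_{j\le d}\xi_je_j$ with independent standard normal $\xi_j$. We identify the span of $e_1,\dots,e_d$ with $\mathbb R^d$. The next lemma says that any decision about $\Psi(\mathcal X_n)$ is as hard as a blind decision about a multiple of $\xi$.

**Lemma 6.2.** *There is a constant $\theta>0$ such that the following holds with $\delta=\theta d^{-(a+1)/2}$. Fix $\eta>0$. Let $F$ be a measurable set of pairs (decision, element of $\mathbb H$) such that $P\{(z,\delta\xi)\in F\}\ge\eta$ for every decision $z$. For all large $n$ and every rule $\hat z(\mathcal X_1,\dots,\mathcal X_n,U)$, some $\Psi\in\mathcal F$ satisfies*

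$$P\{(\hat z,\Psi(\mathcal X_n))\in F\}\ge e^{-B^2}\eta^2/9 .$$

*Proof.* **The prior.** Let $g:\mathbb R^d\to\mathbb R^d$ have independent, smooth, centred Gaussian coordinates with covariance $\exp(-|y-y'|^2/2)$. Consider $\langle u,Dg(y)v\rangle$ for $u,v,y$ in the unit ball. Its variance is at most one. Its increments have standard deviation at most $|u-u'|+|v-v'|+\sqrt3|y-y'|$. The Sudakov–Fernique comparison with a linear Gaussian process bounds its expected supremum by $3\sqrt{5d}$.

By Gaussian concentration, this supremum exceeds $8\sqrt d$ with probability at most $e^{-d/2}$. Also $P(|g(0)|>2\sqrt d)\le e^{-d/2}$. Define

$$\mathcal G=\Big\{y:\sup_{|y'-y|\le1}\max\big(|g(y')|,\|Dg(y')\|_{op}\big)\le10\sqrt d\Big\}.$$

By stationarity, $P(y\notin\mathcal G)\le2e^{-d/2}$ for each fixed $y$. The map

$$\tilde g(y)=(1-\operatorname{dist}(y,\mathcal G))_+\,g(y)$$

equals $g$ on $\mathcal G$, is bounded by $10\sqrt d$, and is $20\sqrt d$-Lipschitz. Put $\ell^2=4e^{-10}c_0d^{-a}$ and

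$$y(\chi)=\ell^{-1}(\langle\chi,e_j\rangle)_{j\le d},\qquad\Psi_g(\chi)=\delta\,\tilde g(y(\chi)).$$

The Lipschitz constant of $\Psi_g$ is at most $20\delta\sqrt d/\ell=10e^5\theta/\sqrt{c_0}$. Moreover $|\Psi_g|_\Gamma\le10\theta/\sqrt{c_0}$. For small $\theta$, every $\Psi_g$ lies in $\mathcal F$.

**Information in the past.** Given $g$, let $\mathcal D=(\mathcal X_1,\dots,\mathcal X_{n-1})$ come from the stationary chain with operator $\Psi_g$. Each transition law is a shift of $\gamma$ by some $m$ with $|m|_\Gamma\le B$, and $\pi$ is a mixture of such shifts. A shift has Kullback–Leibler divergence $|m|_\Gamma^2/2$ from $\gamma$. By the chain rule and convexity,

$$\mathrm{KL}\big(\operatorname{law}(\mathcal D\mid g)\,\|\,\gamma^{\otimes(n-1)}\big)\le nB^2/2.\tag{6.2}$$

**Independent test curves.** Let $m_n=n^2$, and draw $\chi_1,\dots,\chi_{m_n}$ from $\gamma$, independently of each other and of $(g,\mathcal D,U)$. Put $\xi^{(i)}=g(y(\chi_i))$. Given the $\chi_i$, the $d$ coordinate sequences of $(\xi^{(i)})_i$ are independent and Gaussian, with a common correlation matrix $\mathbf K$. For $i\ne l$,

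$$E\mathbf K_{il}^2=\prod_{j\le d}(1+4\lambda_j/\ell^2)^{-1/2}\le e^{-5d}\le n^{-5}.$$

Hence $\|\mathbf K-I\|_{HS}\le1/2$ with probability at least $1-4/n$. Condition on $U$ and on test curves with this property. Then $\mathrm{KL}(N(0,\mathbf K)\|N(0,I))\le\|\mathbf K-I\|_{HS}^2/2\le1/8$.

Let $Q_0$ be the law under which the $\xi^{(i)}$ are independent standard Gaussian vectors and $\mathcal D\sim\gamma^{\otimes(n-1)}$ is independent of them. By (6.2) and convexity, the joint law of $((\xi^{(i)})_i,\mathcal D)$ has divergence at most $d/8+nB^2/2$ from $Q_0$.

Let $I_i$ indicate the event $(\hat z(\mathcal D,\chi_i,U),\delta\xi^{(i)})\in F$. Under $Q_0$ and given $\mathcal D$, the $I_i$ are independent with means at least $\eta$. Therefore $E_{Q_0}\exp(-\sum_iI_i)\le e^{-\eta m_n/2}$. The entropy inequality $E_Pf\le\mathrm{KL}(P\|Q_0)+\log E_{Q_0}e^f$ gives

$$E\sum_iI_i\ge\eta m_n/2-d/8-nB^2/2.$$

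Removing the conditioning and using exchangeability, we get $P(I_1=1)\ge\eta/2-o(1)$. Also $\Psi_g(\chi_1)=\delta\xi^{(1)}$ with probability at least $1-2e^{-d/2}$. So the event

$$\{(\hat z(\mathcal D,\chi_1,U),\Psi_g(\chi_1))\in F\}$$

has probability at least $\eta/3$.

**The last observation.** Replace $\chi_1\sim\gamma$ by $\mathcal X_n\sim\gamma_m$, the shift of $\gamma$ by $m=\Psi_g(\mathcal X_{n-1})$. We have $\int(d\gamma/d\gamma_m)^2d\gamma_m=e^{|m|_\Gamma^2}\le e^{B^2}$. By Cauchy–Schwarz, the event now has probability at least $e^{-B^2}\eta^2/9$. Some realization of $g$ attains at least this average. □

### 6.3. Proof of Theorems 4.1, 4.2 and 4.3

*Proof of Theorem 4.1.* By Lemma 6.2, it suffices to prove

$$P\big(|G(\delta\xi-m,t)-(1-\beta)|\ge c\,r_n\big)\ge c\tag{6.3}$$

uniformly over $m\in\mathbb H$ and $0\le t\le R^2$. This is an anti-concentration bound for a monotone function of independent variables. Bounds of that type are studied in Aizenman et al. (2009) [2]. We use a moment argument because the weights are unequal.

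Let $\bar\xi$ be $\xi$ with its coordinates truncated to $[-\sqrt d,\sqrt d]$. Then $P(\bar\xi\ne\xi)\to0$. As $x$ ranges over this cube, $\delta x-m$ moves by at most $h=2\delta d$, which tends to zero because $a>1$. Whenever $\|v-v'\|\le h$, we have $G(v,t)\le G(v',(\sqrt t+h)^2)$. By Lemma 6.1(a), the oscillation of $G(\delta x-m,t)$ over the cube is therefore at most $\epsilon$ for large $n$, uniformly in $m$ and $t$.

If $|G-(1-\beta)|>2\epsilon$ throughout the cube, (6.3) follows. Otherwise $G\in[\epsilon,1-\epsilon]$ throughout the cube. Put

$$Z=G(\delta\bar\xi-m,t)-(1-\beta),\qquad w_j=\sigma_j^2(\delta\bar\xi_j-m_j)^2,\qquad m_j=\langle m,e_j\rangle.$$

The variables $w_1,\dots,w_d$ are independent. By Lemma 6.1(b), $Z$ is a function of them whose slope in each nondegenerate coordinate lies in $[-C,-c]$, on the whole product of their ranges.

Write $Z-EZ=\sum_{j\le d}D_j$ for the Doob martingale decomposition. Given $w_1,\dots,w_{j-1}$, the increment $D_j$ is a centred function of $w_j$ with slope in $[-C,-c]$. Comparison with an independent copy of $w_j$ gives

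$$\|D_j\|_2\ge c\|w_j-Ew_j\|_2,\qquad\|D_j\|_4\le C\|w_j-Ew_j\|_4 .$$

Now

$$w_j-Ew_j=\sigma_j^2\big\{\delta^2(\bar\xi_j^2-E\bar\xi_j^2)-2\delta m_j\bar\xi_j\big\},$$

and the two terms are uncorrelated by symmetry. So both its $L^2$ and $L^4$ norms are of order $\sigma_j^2(\delta^2+\delta|m_j|)$, uniformly in $m_j$. Consequently

$$\operatorname{Var}Z=\sum_j\|D_j\|_2^2\ge c\,\delta^4\sum_{j\le d}\sigma_j^4\ge c\,r_n^2 .$$

Burkholder's inequality (Hall and Heyde (1980) [9]) and Minkowski's inequality give

$$\|Z-EZ\|_4\le C\Big(\sum_j\|D_j\|_4^2\Big)^{1/2}\le C\|Z-EZ\|_2 .$$

Hence $\|Z\|_4\le C\|Z\|_2$. The Paley–Zygmund inequality yields $P(Z^2\ge EZ^2/2)\ge c$, and (6.3) follows. □

*Proof of Theorem 4.2.* Fix $m$ and let $\Xi=\sum_{j\le d}\sigma_j^2(\delta\xi_j-m_j)^2$. Then $E\Xi\ge\theta^2\bar r_n$ and $E\Xi^2\le3(E\Xi)^2$. By the Paley–Zygmund inequality, $P(\Xi\ge\theta^2\bar r_n/2)\ge1/12$. Clearly $\|S(\delta\xi-m)\|^2\ge\Xi$.

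Start from $G(0,q_0^2)=1-\beta$ and increase $w_1,\dots,w_d$ one at a time. Lemma 6.1(b) applies until $G$ falls to $\epsilon$, and further increases of any $w_j$ can only lower $G$. Thus, for $q\le q_0$,

$$G(\delta\xi-m,q^2)\le1-\beta-\min(3\epsilon,c\,\Xi).$$

Since $\bar r_n\to0$, Lemma 6.2 completes the proof. □

*Proof of Theorem 4.3.* Fix a convex Borel set $D$ of width at most $2R$, and condition on $\xi_2,\dots,\xi_d$. As a function of $u=\delta\xi_1/\sqrt{\lambda_1}$, the coverage $\gamma(D-\delta\xi)$ has the form

$$\phi(u)=\int h(z)\varphi(z-u)\,dz .$$

Here $h$ is log-concave, because Gaussian measures are log-concave. It is supported in an interval of length $l=2R/\sqrt{c_0}$. If $h=0$ almost everywhere, the coverage error is $1-\beta$.

Otherwise $(\log\phi)''(u)=\operatorname{Var}Z_u-1$, where $Z_u$ has density proportional to $h(z)\varphi(z-u)$. By the contraction theorem of Caffarelli (2000) [8], a law with log-concave density relative to $N(u,1)$ is a 1-Lipschitz image of $N(0,1)$. With $Z,Z'$ independent standard normal variables, this gives

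$$\operatorname{Var}Z_u\le\tfrac12E\min\{(Z-Z')^2,l^2\}\le1-c .$$

So $(\log\phi)''\le-c$. For $0<x\le(1-\beta)/2$, the set $\{u:|\phi(u)-(1-\beta)|\le x\}$ therefore consists of at most two intervals, of total length at most $C\sqrt x$. The variable $u$ has density at most $C/\delta$. Taking $x=c\delta^2$ shows that the coverage error exceeds $x$ with probability at least $1/2$. Apply Lemma 6.2. □

### 6.4. Proof of Theorems 5.1 and 5.2

Call a sequence *negligible* if it is $O(d^{-K})$ for every $K$, uniformly under (A1)–(A4). Note that $\kappa^{-1}$ and $(3M+3)^k$ are both $n^{o(1)}$.

By Remark 3.1, the joint law of the $4N$ pairs and $\mathcal X_n$ is within total variation distance $(4N+1)\varrho^{\lfloor\sqrt n\rfloor-1}$ of the product of its marginals. All losses below are bounded, so we may treat these variables as independent.

Let $\Sigma=E(\mathcal X\otimes\mathcal X)=\Gamma+E\{\Psi(\mathcal X)\otimes\Psi(\mathcal X)\}$. By (A4),

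$$\Gamma\preceq\Sigma\preceq(1+B^2)\Gamma.\tag{6.4}$$

Since $E\|\hat\Sigma-\Sigma\|_{HS}^2\le C/N$, the event $\|\hat\Sigma-\Sigma\|_{op}\le n^{-1/8}$ fails with negligible probability. From now on we condition on group 1 and assume that this event holds. Write $\|\cdot\|_{\hat\gamma}$ for the $L^2(\hat\gamma)$ norm. Let $p$ be the density of $\Pi\mathcal X$ with respect to $\hat\gamma$, where $\mathcal X\sim\pi$.

**Lemma 6.3.** *The following hold.*

*(a) $\nu_j\asymp j^{-a}$ for $j\le M$, and $E\|\mathcal X-\Pi\mathcal X\|^2\le CM^{1-a}$.*

*(b) $\|p\|_{\hat\gamma}\le C$.*

*(c) $E\int|p\omega-1|\,d\hat\gamma$ is negligible.*

*Proof.* The first claim in (a) follows from (6.4) and Weyl's inequality. For the second, $\operatorname{tr}(\Pi\Sigma)$ is at least the sum of the $M$ largest eigenvalues of $\Sigma$ minus $2Mn^{-1/8}$.

Let $W\chi=(\nu_j^{-1/2}\langle\chi,f_j\rangle)_{j\le M}$. Then $W\Sigma W^*=I+D$ with $\|D\|_{op}\le n^{-1/9}$. The law of $W\mathcal X$ is a mixture of the laws $N(\mathbf m,I-V)$, where $\mathbf m=W\Psi(\mathcal X_0)$ and

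$$V=I-W\Gamma W^*=E(\mathbf m\mathbf m^{\top})-D .$$

By (A4) and (6.4), $\mathbf m$ and the eigenvalues $v_i$ of $V$ satisfy

$$|\mathbf m|^2\le2B^2,\qquad\sum_i|v_i|\le2B^2+1,\qquad\max_i|v_i|\le\bar v:=1-\frac1{2+2B^2}.$$

Let $p_{\mathbf m}$ be the density of $N(\mathbf m,I-V)$ relative to $N(0,I)$, and let $p_{\mathbf m}^{(l)}$ be its Hermite component of degree $l$. For $Z\sim N(\mathbf m,I-V)$,

$$E\exp(\langle x,Z\rangle-|x|^2/2)=\exp(\langle x,\mathbf m\rangle-\langle x,Vx\rangle/2).$$

This is the generating function of the Hermite coefficients. It shows that multiplying $p_{\mathbf m}^{(l)}$ by $r^{l/2}$ for each $l$ produces the relative density of $N(\sqrt r\,\mathbf m,I-rV)$. Take $r=\bar v^{-1/2}>1$ and use an eigenbasis of $V$. A Gaussian integral gives

$$\sum_lr^l\|p_{\mathbf m}^{(l)}\|^2=\prod_i(1-r^2v_i^2)^{-1/2}\exp\Big(\frac{r\mathbf m_i^2}{1+rv_i}\Big)\le C.$$

By convexity the same bound holds for $p$. This proves (b).

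Hypercontractivity gives $\|H_\alpha\|_{L^4(\hat\gamma)}^2\le3^{|\alpha|}$. With (b), it follows that $EH_\alpha(\mathcal X)^2\le C3^{|\alpha|}$. Hence

$$E\|\hat p-p\|_{\hat\gamma}^2\le Cr^{-k}+C(3M+3)^k/N .\tag{6.5}$$

Next,

$$-\log p_{\mathbf m}(z)=\sum_i\Big\{\tfrac12\log(1-v_i)+\frac{v_iz_i^2-2\mathbf m_iz_i+\mathbf m_i^2}{2(1-v_i)}\Big\}.$$

This is at most $C+C\sum_i|v_i|z_i^2$ plus a linear form of bounded norm. So $\int p_{\mathbf m}^{-c}\,dN(0,I)\le C$ for a small constant $c$. Jensen's inequality extends this bound to $p$, and therefore $\hat\gamma(p<\kappa)\le C\kappa^c$. Finally,

$$|p\omega-1|\le\kappa^{-1}|\hat p-p|+\mathbb 1\{p<\kappa\}.$$

Together with (6.5) and the choices of $k$ and $\kappa$, this proves (c). □

**Lemma 6.4.** *Given the earlier groups, let $(\mathcal X,Y)$ be sampled independently $N$ times, with $\mathcal X\sim\pi$ and conditional distribution function $F(\cdot\mid\chi)$ for $Y$. Suppose the conditional $b$-quantile $u:\mathbb H\to[-K,K]$ is $K'$-Lipschitz, and*

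$$|t-u(\chi)|/K'\le|F(t\mid\chi)-b|\le K'|t-u(\chi)|\qquad(|t|\le K).$$

*Then the $b$-quantile fit $\hat u$ with range $K$ satisfies, conditionally on the earlier groups,*

$$E\|\hat u-u\|_{\hat\gamma}^2\le Cd^{-a-1}\|\nabla u\|_{\hat\gamma}^2+C\varepsilon_n .$$

*Here $\nabla$ is the gradient on the range of $\Pi$, and $C$ may also depend on $K,K'$. The term $\varepsilon_n$ is $\int|p\omega-1|d\hat\gamma$ plus a negligible sequence.*

*Proof.* With $x=\theta_1d$, exponential counting gives

$$\log|\Lambda|\le x-\sum_j\log\big(1-e^{-(j/x)^a}\big)\le(1+C_a)x=d/5.$$

So $\log|\mathcal V_K|\le Cn^{1/5}\log n$. Let $u_\alpha$ be the Hermite coefficients of $u$ under $\hat\gamma$. Gaussian integration by parts and Parseval's identity give

$$\|\nabla u\|_{\hat\gamma}^2=\sum_\alpha u_\alpha^2\sum_j\alpha_j/\nu_j .$$

By Lemma 6.3(a), $\sum_{\alpha\notin\Lambda}u_\alpha^2\le Cd^{-a-1}\|\nabla u\|_{\hat\gamma}^2$. Round the remaining coefficients towards zero and truncate the resulting function. This produces $v^*\in\mathcal V_K$ with

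$$\|v^*-u\|_{\hat\gamma}^2\le Cd^{-a-1}\|\nabla u\|_{\hat\gamma}^2+|\Lambda|/n^2 .$$

The conditional excess loss of a value $t$ is $\int_{u(\chi)}^t(F(s\mid\chi)-b)\,ds$, which is of order $(t-u(\chi))^2$. The weighted excess risk of $v\in\mathcal V_K$ is therefore comparable to $J(v)=\int\omega(v-u)^2d\pi$.

After subtracting $\omega\rho_b(Y)$, the weighted losses are bounded by $K/\kappa$. By Hoeffding's inequality, their expected maximal empirical deviation is at most $C\kappa^{-1}(\log|\mathcal V_K|/N)^{1/2}$, which is negligible. Hence $EJ(\hat u)\le CJ(v^*)$ up to a negligible term.

Both $v$ and $\omega$ depend only on $\Pi\chi$. Replacing $u(\chi)$ by $u(\Pi\chi)$ shows that, for all $v\in\mathcal V_K$,

$$\big|J(v)-\|v-u\|_{\hat\gamma}^2\big|\le C\kappa^{-1}M^{(1-a)/2}+C\int|p\omega-1|\,d\hat\gamma .$$

The first term on the right is negligible, and the lemma follows. □

*Proof of Theorem 5.1.* **The centre.** The response in Step 4 is conditionally normal with variance in $[1,1+C_0]$. Its median $u_j=\langle\Psi,S^2y_j\rangle$ is bounded by $B_1$ and is $L\|S^2y_j\|$-Lipschitz. So Lemma 6.4 applies. Since the $y_j$ are orthonormal and $(\sigma_j)$ is nonincreasing, $\sum_{j\le d}\|S^2y_j\|^2\le\sum_{j\le d}\sigma_j^4$. Thus

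$$\sum_{j\le d}E\|\hat u_j-u_j\|_{\hat\gamma}^2\le Cd^{-a-1}\sum_{j\le d}\sigma_j^4 .$$

Let $\Pi'$ project on the orthogonal complement of $y_1,\dots,y_d$. By (A4), (6.4) and Weyl's inequality,

$$\|\Pi'S^2\Psi(\chi)\|^2\le B^2\|\Pi'S^2\Gamma S^2\Pi'\|_{op}\le C\sigma_d^4d^{-a}+Cn^{-1/8}\le Cd^{-a-1}\sum_{j\le d}\sigma_j^4 .$$

Put $A=\Psi-\tilde\Psi$. The true $\Psi$ is a candidate in Step 5, so $\|S^2A\|_{\hat\gamma}\le2\|\check\Psi-S^2\Psi\|_{\hat\gamma}+1/n$. We obtain

$$E\|S^2A\|_{\hat\gamma}^2\le Cd^{-a-1}\sum_{j\le d}\sigma_j^4 .\tag{6.6}$$

Moreover, $A$ is $2L$-Lipschitz and bounded by $2B_1$.

**The radius.** Condition on the first three groups and their auxiliary variables. The response in Step 6 has conditional distribution function $G(A(\chi),\cdot)$ and conditional quantile $u(\chi)=\tau(A(\chi))$. By the triangle and Markov inequalities, $\sqrt{\tau(v)}\le q_0+\|v\|\le R_0$ when $\|v\|\le2B_1$. For two such vectors $v,v'$, Lemma 6.1(c) and (a) give

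$$|\tau(v)-\tau(v')|\le C\big|G(v,\tau(v'))-G(v',\tau(v'))\big|\le C\sum_j|w_j-w_j'|\le C\|S^2(v+v')\|\,\|v-v'\|.$$

Therefore $u$ is $C$-Lipschitz and, at $\hat\gamma$-almost every $\chi$,

$$|\nabla u(\chi)|\le C\|S^2A(\chi)\|.\tag{6.7}$$

The remaining hypothesis of Lemma 6.4 is Lemma 6.1(c). Combining Lemma 6.4 with (6.7), (6.6) and Lemma 6.3(c), we get

$$E\|\hat u-u\|_{\hat\gamma}^2\le Cd^{-2a-2}\sum_{j\le d}\sigma_j^4=Cr_n^2 .$$

**The coverage.** By Lemma 6.1(c), $\Delta_n(\hat C)\le C|\hat u(\mathcal X_n)-u(\mathcal X_n)|$. The curve $\mathcal X_n\sim\pi$ is independent of the four groups, and $\hat u$ depends only on its projection. Lemma 6.3(a)–(b) and Cauchy–Schwarz give

$$E\Delta_n(\hat C)\le C\|p\|_{\hat\gamma}\,E\|\hat u-u\|_{\hat\gamma}+CM^{(1-a)/2}\le Cr_n .$$

The bound on the radius holds by construction. □

*Proof of Theorem 5.2.* With $S$ in place of $S^2$, the argument for (6.6) gives $E\|SA\|_{\hat\gamma}^2\le C\bar r_n$. Since $A$ is $2L$-Lipschitz, Lemma 6.3 yields

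$$E\|SA(\mathcal X_n)\|\le\|p\|_{\hat\gamma}E\|SA\|_{\hat\gamma}+CM^{(1-a)/2}\le C\bar r_n^{1/2}.$$

Lemma 6.1(a) with $v'=0$ gives $\Delta_n(\mathbb B(\hat m,q_0))\le C\|SA(\mathcal X_n)\|^2$. Markov's inequality completes the proof. □
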